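# A Tracy–Widom Law in the Right Tail of the MIMO Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, McKay and Chen observed that, for equal antenna arrays, the high-SNR expansion of the cumulant generating function of the IID Rayleigh MIMO mutual information appears to stop after one correction term. We determine what this expansion leaves out. For every array size and SNR, the density of the mutual information is its high-SNR form, times an explicit constant, times a factor that rises monotonically from 0 to 1 with the rate. For $n\times n$ arrays with $n\to\infty$ and SNR $o(n^2)$, this factor, centred at a critical rate and rescaled, converges to the Tracy–Widom distribution function $F_2$. In the same regime we obtain the density and the tail probability, with vanishing relative error, at every rate above the large-system mean. When the antenna numbers differ by a fixed amount, we obtain this accuracy from the mean through the critical window. There $F_2$ is replaced by its product with the Hastings–McLeod function for one extra antenna, and by the Tracy–Widom *density* for two. For equal arrays with SNR of order $n^2$, the limit is a Bessel determinant instead.

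## I. Introduction

The distribution of the mutual information governs the performance of multiple-input multiple-output (MIMO) links under slow fading. Its left tail gives the outage probability, and its right tail gives the gain from scheduling the best of many users [1]. For large arrays the distribution is nearly Gaussian around its mean [1], [2], but not in its tails.

Two approaches to the tails are relevant here. Kazakopoulos, Mertikopoulos, Moustakas and Caire [3] computed the large deviation exponent with a Coulomb fluid. For equal arrays, they found a critical rate at which the most likely channel spectrum detaches from the origin. Chen and McKay [2] represented the cumulant generating function (CGF) exactly through a Painlevé V equation. Li, McKay and Chen [4] used this equation to derive cumulant expansions and saddle point approximations. Its limit for a signal-to-noise ratio (SNR) of order $n^2$ was studied in [5].

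Our starting point is an observation in [4, Sec. VI-C]. Expanding the large-$n$ CGF in inverse powers of the SNR $P$, the authors found that each computed correction after the first vanishes for equal arrays. Assuming that this persists, they obtained

$$
\mathcal K(\lambda)\approx n\lambda\ln\frac Pn-\frac32n\lambda+\frac{(n+\lambda)^2}{2}\ln(n+\lambda)-\frac{\lambda^2}{2}\ln\lambda-\frac{n^2}{2}\ln n+\frac{n^2}{P}. \tag{1}
$$

Taken literally, (1) says that the true density $p$ is its high-SNR form $p_\infty$ multiplied by $e^{n^2/P}$. This is impossible, since both integrate to one. We ask what the missing factor is.

For a single antenna it is a unit step: $p(R)=e^{1/P}p_\infty(R)\mathbf 1\{R>0\}$. We show that for every $n$,

$$
p(R)=e^{n^2/P}\,p_\infty(R)\,\Theta(R), \tag{2}
$$

where $\Theta$ is a distribution function in the rate $R$. If $n\to\infty$ and $P=o(n^2)$, then

$$
\sup_R\left|\Theta(R)-F_2\!\left(\frac{R-R_c}{\gamma}\right)\right|\to0,\qquad
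\gamma=n^{1/3}\,\frac{(1+\sqrt P)^{2/3}}{\sqrt P}\,\ln\frac{(1+\sqrt P)^2}{1+2\sqrt P}. \tag{3}
$$

Here $F_2$ is the Tracy–Widom law [6] and $R_c$ is the critical rate of [3]. Our main result, Theorem 2, is stronger. It has vanishing *relative* error even between the mean and $R_c$, where $\Theta$ is exponentially small. It also describes how a fixed number of extra antennas changes the transition.

Several related results are known. The link between detachment transitions and the Tracy–Widom law is surveyed in [7], and local eigenvalue statistics at such a transition were found in [8]. The smallest eigenvalue of a rectangular Wishart matrix has Tracy–Widom fluctuations [9]. At fixed SNR, this is essentially the equal-array case of Proposition 3 below. General expansions of Hankel determinants are available away from the transition [10], [11]. To our knowledge, the density of the mutual information across the transition has not been determined, nor have relative asymptotics for its right tail been obtained throughout the range $P=o(n^2)$.

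Section II describes the model and the Painlevé representation. Section III proves (2). Section IV derives the CGF up to an additive $o(1)$ from a convexity estimate for the Painlevé V equation. Section V converts this into the tail distribution. The Appendix establishes the properties of the limiting functions.

## II. System Model

Let $\mathbf H$ be an $n\times m$ channel matrix with IID $\mathcal{CN}(0,1)$ entries, known to the receiver. The input is isotropic Gaussian with power $P$, and the noise has unit variance. We take $m\ge n$, since the other case only rescales $P$. Put

$$
\alpha=m-n,\qquad N=\frac{m+n}{2},\qquad t=\frac mP,\qquad y=\sqrt{N/t}. \tag{4}
$$

For equal arrays, $N=n$ and $y=\sqrt P$. The eigenvalues $x_i$ of $\mathbf{HH}^\dagger$ have density proportional to

$$
\prod_{i<j}(x_j-x_i)^2\prod_i x_i^\alpha e^{-x_i}. \tag{5}
$$

The mutual information and its high-SNR form are

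$$
\mathcal I=\sum_i\ln(1+x_i/t),\qquad \mathcal I_\infty=\sum_i\ln(x_i/t).
$$

Their densities are $p$ and $p_\infty$, and their CGFs are $\mathcal K(\lambda)=\ln E e^{\lambda\mathcal I}$ and

$$
\mathcal K_\infty(\lambda)=-n\lambda\ln t+\sum_{j=1}^n\ln\frac{\Gamma(\alpha+j+\lambda)}{\Gamma(\alpha+j)}. \tag{6}
$$

The ordered variables $\ln(1+x_i/t)$ have a log-concave joint density, as do the ordered variables $\ln x_i$. Indeed, $\ln(e^v-e^{v'})$ is concave on $\{v>v'\}$. By Prékopa's theorem, $p$ and $p_\infty$ are therefore log-concave.

Unless stated otherwise, limits are taken in the following regime, which allows both $P\to0$ and $P\to\infty$:

> **(A)** $\alpha$ is fixed, $n\to\infty$, and $P=P_n>0$ satisfies $P=o(n^2)$.

We write $a\sim b$ if $a/b\to1$. The constants $c,C>0$ depend at most on $\alpha$.

To state the Painlevé representation, fix $\lambda>0$, put $s=\ln t$, and let a dot denote $d/ds$. Define

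$$
U_N(w)=N(t-\lambda-tw)+\frac{w(\lambda-t+tw)^2}{4(1-w)},\qquad V(w)=U_{N+1/2}(w)+\frac{\alpha^2(1-w)}{4w}. \tag{7}
$$

Then

$$
4U_N'(w)=\frac{\lambda^2}{(1-w)^2}+t^2(1-2w)-2\lambda t-4Nt,\qquad 2U_N''(w)=\frac{\lambda^2}{(1-w)^3}-t^2. \tag{8}
$$

Call $w$ *admissible* if $0<w<1$ and $1-w<\lambda/t$. By (8), $V$ is convex on the admissible interval. For a function $w(s)=\sin^2\theta_w(s)$ with $0<\theta_w<\pi/2$, put

$$
\mathcal L[w]=\frac{\ddot\theta_w}{\sin\theta_w\cos\theta_w},\qquad
\mathcal G[w]=U_N(w)+\frac{\alpha^2(1-w)}{4w}-\dot\theta_w^2. \tag{9}
$$

Let $\pi_n$ be the orthonormal polynomial of degree $n$ for the weight $W(x)=x^\alpha(x+t)^\lambda e^{-x}$ on $(0,\infty)$, and set

$$
u=1-\lambda\int_0^\infty\frac{\pi_n(x)^2W(x)}{x+t}\,dx .
$$

Integration by parts gives $u=\alpha\int\pi_n^2W/x$ if $\alpha\ge1$, and $u=\pi_n(0)^2t^\lambda$ if $\alpha=0$. Hence $u$ is admissible.

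**Proposition 1** ([2], [5]). *For $\lambda>0$,*

$$
\mathcal L[u]=V'(u),\qquad \mathcal K(\lambda)=-\int_{\ln t}^\infty\mathcal G[u]\,ds. \tag{10}
$$

These are equations (2.19) and (2.20) of [5], whose Painlevé V function equals $-\cot^2\theta_u$. The quantity $\mathcal G[u]$ is the function $G_n$ of [4].

## III. Exact Comparison with the High SNR Distribution

**Theorem 1.** *For all $m\ge n\ge1$ and $P>0$,*

$$
p(R)=e^{nt}p_\infty(R)\,\Theta(R),
$$

*where $\Theta$ is nondecreasing, vanishes for $R<0$, and tends to $1$ as $R\to\infty$.*

*Proof.* Shift every eigenvalue in (5) by $t$, as in Edelman's treatment of the smallest eigenvalue [12]. This gives the factorization, with

$$
\Theta(R)=E[\Pi\mid\mathcal I_\infty=R],\qquad \Pi=\prod_i(1-t/x_i)^\alpha\,\mathbf 1\{x_i>t\}\in[0,1].
$$

Clearly $\Theta=0$ for $R<0$. The function $\Pi$ is nondecreasing in each $x_i$. It therefore suffices to show that the conditional law of the ordered vector $v_i=\ln x_i$ increases stochastically with $L=\sum v_i$.

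On the hyperplane $\sum v_i=L$, this law has density proportional to $e^{-\Phi}$, where

$$
\Phi(v)=\sum_ie^{v_i}+\sum_{i<j}\psi(v_j-v_i).
$$

Here $\psi(d)=-2\ln\sinh(d/2)$ for $d>0$, and $\psi=+\infty$ otherwise. Replace $\psi$ on $(-\infty,1/k)$ by its second-order Taylor polynomial at $1/k$. The resulting functions $\psi_k$ are convex and $C^2$, and they increase to $\psi$. The corresponding laws converge in total variation, so it suffices to treat $\psi_k$.

With this replacement, consider the Langevin diffusion

$$
dv_i=\Big(-\partial_i\Phi+\frac1n\sum_je^{v_j}\Big)d\tau+\sqrt2\,\Big(d\beta_i-\frac1n\sum_jd\beta_j\Big),
$$

where the $\beta_i$ are independent Brownian motions. Since $\sum_j\partial_j\Phi=\sum_je^{v_j}$, the drift is the projection of $-\nabla\Phi$ onto the hyperplane. The potential is convex and confining there, so the process converges in law to the conditional law above.

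For $j\ne i$, the derivative of the $i$th drift in $v_j$ is $\psi_k''+e^{v_j}/n\ge0$. Take $L<L'$, start two solutions at $(L/n,\dots,L/n)$ and $(L'/n,\dots,L'/n)$, and drive them with the same noise. By Kamke's comparison theorem they stay ordered coordinatewise. Letting $\tau\to\infty$ proves the monotonicity.

Finally, let $E_\lambda$ denote expectation under (5) with $\alpha$ replaced by $\alpha+\lambda$. Then

$$
\mathcal K(\lambda)=nt+\mathcal K_\infty(\lambda)+\ln E_\lambda\Theta(\mathcal I_\infty),\qquad E_\lambda\Theta(\mathcal I_\infty)=E_\lambda\Pi. \tag{11}
$$

As $\lambda\to\infty$ through integers, the law of large numbers gives $\min x_i\to\infty$ in probability. Thus $E_\lambda\Pi\to1$, which forces $\sup\Theta=1$. ∎

*Remark 1.* The stochastic ordering used here is an analogue, for repelling variables, of Efron's theorem on independent log-concave variables conditioned on their sum [13].

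## IV. Derivation of the CGF up to a Vanishing Error

The critical point and its scales are

$$
\begin{gathered}
\lambda_c=t(1+2y),\qquad \sigma_c^2=\ln\frac{(1+y)^2}{1+2y},\qquad R_c=\lambda_c\sigma_c^2+2N\ln(1+y)-N,\\
\epsilon^{-3}=t^2y(1+y)=Nt+\sqrt N\,t^{3/2},\qquad \omega=t(1+y)\epsilon,\qquad \gamma=\omega\sigma_c^2 .
\end{gathered} \tag{12}
$$

The critical window has width $\epsilon$ in $s$, width $\omega$ in $\lambda$, and width $\gamma$ in $R$. Under (A), $Nt\to\infty$ and $(1+y)/N\to0$. Hence $\epsilon\to0$, $\lambda_c\to\infty$, and

$$
\Big(\frac\epsilon y\Big)^3=\frac1{N^2(1+y)}\to0,\qquad (t\epsilon^2)^3=\frac1{N(1+y)^2}\to0,\qquad(\omega\sigma_c)^3\ge\frac N{1+y}\to\infty. \tag{13}
$$

### A. A Stability Estimate for the Painlevé V Equation

The next lemma shows that an approximate solution of (10) gives an accurate CGF. It needs no boundary conditions. The test function in its proof goes back to Brezis and Oswald [14].

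**Lemma 1.** *Let $J$ be an $s$-interval of length $\ell$, and let $J^*$ be the concentric interval of length $2\ell$. Let $w$ be smooth and admissible on $J^*$, and put*

$$
\delta=u-w,\qquad \varrho=\mathcal L[w]-V'(w),\qquad b=\frac{\dot w}{2w(1-w)} .
$$

*Suppose that $\delta\,(V'(u)-V'(w))\ge\kappa\delta^2$ on $J^*$, for a constant $\kappa>0$. Then there is a function $\mathcal E\ge0$, not depending on $J$, such that*

$$
\int_J\mathcal E\,ds\le\frac C\kappa\Big(\ell^{-3}+\int_{J^*}\varrho^2ds\Big), \tag{14}
$$

$$
|\mathcal G[u]-\mathcal G[w]|\le2\mathcal E+\Lambda\sqrt{\mathcal E},\qquad \Lambda=2|\dot\theta_w|+\frac{|V'(w)|+t+2b^2}{\sqrt\kappa}. \tag{15}
$$

*Proof.* For positive functions $f,g$, with $\eta=\dot f/f-\dot g/g$, we have

$$
(f^2-g^2)\Big(\frac{\ddot f}f-\frac{\ddot g}g\Big)=\frac d{ds}\big[(f^2-g^2)\eta\big]-(f^2+g^2)\eta^2 .
$$

Apply this to $(\sqrt u,\sqrt w)$ and to $(\sqrt{1-u},\sqrt{1-w})$, calling the resulting functions $\eta_1$ and $\eta_2$. Note that $\mathcal L[w]$ is $\ddot g/g$ for $g=\sqrt w$ minus $\ddot g/g$ for $g=\sqrt{1-w}$. Put

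$$
S=(u+w)\eta_1^2+(2-u-w)\eta_2^2,\qquad \mathcal E=S+\delta\,(V'(u)-V'(w))\ge S+\kappa\delta^2 .
$$

Adding the two identities and using (10) gives

$$
\mathcal E=\frac d{ds}\big[\delta(\eta_1-\eta_2)\big]+\delta\varrho .
$$

Since $|\delta|\le\min(u+w,\,2-u-w)$,

$$
|\delta(\eta_1-\eta_2)|\le\sqrt{2|\delta|S}\le\sqrt2\,\kappa^{-1/4}\mathcal E^{3/4}.
$$

Take a cutoff $0\le\chi\le1$ supported in $J^*$, equal to $1$ on $J$, with $|\dot\chi|\le C/\ell$. For $X=\int\chi^4\mathcal E$, integration by parts and Hölder's inequality give

$$
X\le CX^{3/4}(\kappa\ell^3)^{-1/4}+X^{1/2}\Big(\kappa^{-1}\int_{J^*}\varrho^2\Big)^{1/2}.
$$

This proves (14).

For (15), write

$$
\mathcal G[u]-\mathcal G[w]=V(u)-V(w)+\tfrac12t\delta-(\dot\theta_u^2-\dot\theta_w^2).
$$

By convexity, $0\le V(u)-V(w)-V'(w)\delta\le\mathcal E-S$. Put $b_1=\dot w/(2w)$ and $b_2=-\dot w/(2(1-w))$, so that $b=b_1-b_2$ and $|b_1^2-b_2^2|\le b^2$. Then

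$$
\dot\theta_u^2=u(\eta_1+b_1)^2+(1-u)(\eta_2+b_2)^2,\qquad ub_1^2+(1-u)b_2^2=\dot\theta_w^2+\delta(b_1^2-b_2^2).
$$

The Cauchy–Schwarz inequality yields

$$
|\dot\theta_u^2-\dot\theta_w^2|\le2S+2|\dot\theta_w|\sqrt S+2b^2|\delta|.
$$

Now use $|\delta|\le\sqrt{\mathcal E/\kappa}$. ∎

### B. Asymptotic CGF below the Critical Point

For $0\le\lambda\le\lambda_c$, define $z>1$ by

$$
\lambda=\frac{tz(z+1)}2-\frac{2Nz}{z-1}. \tag{16}
$$

The right side increases with $z$ and equals $\lambda_c$ at $z=1+2y$. Put

$$
w=1-\frac\lambda{tz},\qquad D=z^2-1+w,\qquad B=\frac{t(z^2-1)}{4N},\qquad
A=w^{\frac{4\alpha^2-1}8}B^{\frac{\alpha^2}4-\frac16}\Big(\frac{z^2}D\Big)^{\frac1{24}}. \tag{17}
$$

For $0<\lambda<\lambda_c$, this $w$ is the admissible zero of $U_N'$. The leading-order CGF will be

$$
\begin{aligned}
\mathcal K_-(\lambda)={}&\frac{\lambda^2}2\ln\frac{(z+1)^2}{4z}+2N\lambda\ln\frac{z+1}2+N^2\ln B\\
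&-\frac{\lambda(z-1)}{16z}\big[12N+t(z-1)(3z-1)\big].
\end{aligned} \tag{18}
$$

Its derivatives, computed in the proof below, are

$$
\mathcal K_-'=\lambda\sigma^2+2N\ln\frac{z+1}2-\frac{t(z-1)^2}4,\qquad \mathcal K_-''=\sigma^2:=\ln\frac{(z+1)^2}{4z}. \tag{19}
$$

Thus $\mathcal K_-'(\lambda_c)=R_c$, and $\mu_0:=\mathcal K_-'(0)$ is the large-system mean of an $N\times N$ channel with the same $t$.

**Proposition 2.** *Assume (A), $\lambda\ge0$ and $(\lambda_c-\lambda)/\omega\to\infty$. Fix $h\ge0$ and put $\lambda_h=\lambda+h/\sigma$. Then eventually $\lambda_h<\lambda_c$, and*

$$
\mathcal K(\lambda_h)=\mathcal K_-(\lambda_h)+\ln A(\lambda)+o(1).
$$

*Moreover, $\mathcal K_-''\sim\sigma^2$ uniformly on $[\lambda,\lambda_h]$.*

*Proof. Step 1: identities.* Equation (16) is equivalent to $t(z-1)(z-1+2w)=4N$. Since $0\le w\le1$, it gives

$$
D\ge w,\qquad tD\ge4N,\qquad tD^2\ge4N,\qquad\text{and hence}\qquad t^2D\ge\tfrac13(\epsilon^{-3}+t^2w). \tag{20}
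$$

Write $r=1-w$, treat $N$ as a real variable, and let subscripts on $z,w,Y$ denote partial derivatives. Implicit differentiation gives

$$
\begin{gathered}
\frac{\dot z}z=-\frac{z^2-1}{2D},\qquad z_N=\frac{2z}{tD},\qquad z_\lambda=\frac{z-1}{tD},\\
\dot w=\frac{r(D+w)}{2D},\qquad w_N=\frac{2r}{tD},\qquad w_\lambda=-\frac{z-1+w}{tD},\\
\frac d{ds}\ln B=-\frac rD,\qquad \frac d{ds}\ln\frac D{z^2}=-\frac r{2D}+\frac{3rw}{2D^2}.
\end{gathered} \tag{21}
$$

Let

$$
Y=U_N(w)=-\frac{\lambda(z-1)}{8z}\big[4N+t(z-1)^2\big].
$$

Because $U_N'(w)=0$, we have $Y_\lambda=-t(z-1)^2/4$ and $Y_N=-\lambda(z-1)/z$. By (21), $Y_{\lambda\lambda}$, $Y_{\lambda N}$ and $Y_{NN}$ are the $s$-derivatives of

$$
\sigma^2,\qquad 2\ln\frac{z+1}2,\qquad 2\ln B .
$$

These three functions vanish as $t\to\infty$, so they are the second derivatives of $-\int_s^\infty Y$. That integral is homogeneous of degree two in $(N,\lambda,t)$. Euler's relation, applied first to its first derivatives and then to the integral itself, gives (19) and (18). In particular,

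$$
\mathcal K_-=-\int_s^\infty Y,\qquad \partial_N^2\mathcal K_-=2\ln B .
$$

Since $\dot\theta_w^2=\dot w^2/(4wr)$, (21) also gives

$$
\frac{\alpha^2r}{4w}-\dot\theta_w^2=\frac d{ds}\Big(\ln A+\frac14\ln B\Big), \tag{22}
$$

and $A,B\to1$ as $t\to\infty$.

*Step 2: the error.* We claim that if $\lambda>0$ and $w\ge\epsilon$, then for some $N'\in[N,N+\frac12]$,

$$
\mathcal K=\mathcal K_-+\ln A\big|_{N+1/2}+\frac14\ln\frac{B|_{N+1/2}}{B|_{N'}}+O\big((\epsilon/w)^{3/2}\big), \tag{23}
$$

with a constant depending only on $\alpha$.

For this step, evaluate $z,w,D$ at size $N+\frac12$, which increases $w$, and use this $w$ as the trial function in Lemma 1. By (8),

$$
\frac{V'(u)-V'(w)}{u-w}\ge\frac{t^2}4\Big[\frac{z^2r}{(1-u)^2}+\frac{z^2}{1-u}-2\Big]\ge\frac{t^2D}4 .
$$

For the last inequality, use $1-u\le\min(1,zr)$. The first term in the bracket is then at least $1/r\ge1+w$, and the second is at least $z^2$.

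Next, $V'(w)=-\alpha^2/(4w^2)$, $b=\frac1{4w}+\frac1{4D}$, and $\mathcal L[w]=\dot b+b_1^2-b_2^2$. From (21) and $D\ge w$ we obtain

$$
\frac r2\le\dot w\le r,\qquad \dot\theta_w^2\le\frac1{4w},\qquad b^2+|V'(w)|+|\varrho|\le\frac C{w^2}.
$$

Starting from the given value $s_0$, put $w_j=w(s_j)$, $s_{j+1}=s_j+w_j/2$ and $J_j=[s_j,s_{j+1}]$. These intervals cover $[s_0,\infty)$. On $J_j^*$ we have $\frac34w_j\le w\le\frac74w_j$, and $t$ varies by a bounded factor.

Let $k(s)=Nt+\sqrt Nt^{3/2}+t^2w$ and $\nu_j=(k(s_j)w_j^3)^{-1/2}$. By (20), Lemma 1 applies on $J_j$ with $\kappa=c\,k(s_j)$. It gives

$$
\int_{J_j}\mathcal E\le C\nu_j^2,\qquad \int_{J_j}\Lambda^2\le C(1+\nu_j^2),\qquad
\int_{J_j}|\mathcal G[u]-\mathcal G[w]|\le C(\nu_j+\nu_j^2).
$$

The function $k/t$ is nondecreasing, and $\frac d{ds}\ln(tw^3)\ge1/w$. Hence $\nu_{j+1}^2\le e^{-1/3}\nu_j^2$. As $\nu_0\le(\epsilon/w_0)^{3/2}\le1$, the total error is $O(\nu_0)$.

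It remains to integrate $\mathcal G[w]$. The term $U_N(w)$ equals $Y-\frac12Y_N$, evaluated at $N+\frac12$. By (22),

$$
-\int_{s_0}^\infty\mathcal G[w]=\Big[\mathcal K_--\tfrac12\partial_N\mathcal K_-+\ln A+\tfrac14\ln B\Big]_{N+1/2}.
$$

Taylor's theorem in $N$ now gives (23).

*Step 3: slow variation.* Return to size $N$. Since $D\le(z+1)(z-1+w)$ and $z\le1+2y$, (21) gives $-w_\lambda\ge1/(2t(1+y))$. As $w=0$ at $\lambda_c$,

$$
\frac w\epsilon\ge\frac{\lambda_c-\lambda}{2\omega}\to\infty .
$$

Also $1/\sigma\le(z+1)/(z-1)$. Increase $N$ by at most $\frac12$ and $\lambda$ by at most $h/\sigma$, along a segment parametrized by $[0,1]$. While $w$ and $z-1$ stay within a factor two of their initial values, (21) bounds their logarithmic derivatives along the segment by

$$
C(1+h)\Big(\frac z{tD(z-1)}+\frac z{tDw}\Big).
$$

The first fraction equals $z(z-1+2w)/(4ND)\le1/(2N)$. For the second, apply (20) separately for $z\le2$ and $z\ge2$ to get

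$$
\Big(\frac z{tDw}\Big)^3=\frac{z^3}{tD^2}\cdot\frac1{t^2Dw^3}\le C\,\frac{1+y}N\Big(\frac\epsilon w\Big)^3\to0 .
$$

So $w$ and $z-1$ change by factors $1+o(1)$ along the whole segment. The same follows for $D$, $B$, $A$ and $\sigma^2$. Together with (23), this proves the proposition. The case $\lambda_h=0$ is immediate, since then $\mathcal K=\mathcal K_-=0$ and $A=1$. ∎

*Remark 2.* For $\alpha=0$, $\ln A$ has the form of Chekhov's genus-one free energy with one hard edge [15]. Its $\lambda$-derivative at zero is asymptotic to $\sqrt P/(16n)$ for large $P$, which is the correction to the mean found in [4].

### C. Asymptotic CGF in the Critical Window

Write the terminating formula (1) at size $N$ as

$$
\mathcal K_+(\lambda)=Nt-N\lambda\ln t-\frac32N\lambda+\frac{(N+\lambda)^2}2\ln(N+\lambda)-\frac{\lambda^2}2\ln\lambda-\frac{N^2}2\ln N. \tag{24}
$$

Then $\dot{\mathcal K}_+=N(t-\lambda)=U_N(0)$ and $\mathcal K_+''=\ln(1+N/\lambda)$. At $\lambda_c$, substitution gives $\mathcal K_+=\mathcal K_-$, $\mathcal K_+'=R_c$ and $\mathcal K_+''=\sigma_c^2$.

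Let $q$ be the Hastings–McLeod function: the positive solution of $q''=xq+2q^3$ with $q\sim\mathrm{Ai}$ at $+\infty$. Define

$$
T_0=F_2,\qquad T_1=qF_2,\qquad T_{\alpha+1}=\frac{Q_\alpha T_\alpha^2}{T_{\alpha-1}},\qquad Q_\alpha=-(\ln T_\alpha)''. \tag{25}
$$

The Appendix shows that $T_\alpha$ and $Q_\alpha$ are positive and smooth, that $T_2=F_2'$, and that $q_\alpha=\sqrt{Q_\alpha}$ satisfies

$$
\frac{q_\alpha''}{q_\alpha}=x+2Q_\alpha-\frac{\alpha^2}{4Q_\alpha^2},\qquad
(\ln T_\alpha)'=q_\alpha'^2-xQ_\alpha-Q_\alpha^2-\frac{\alpha^2}{4Q_\alpha}. \tag{26}
$$

It also shows that, with $\zeta$ the Riemann zeta function,

$$
T_\alpha(-L)\sim2^{1/24}e^{\zeta'(-1)}L^{-1/8}(L/2)^{\alpha^2/2}e^{-L^3/12},\qquad L\to\infty. \tag{27}
$$

**Proposition 3.** *Assume (A) and $(\lambda-\lambda_c)/\omega\to\xi\in\mathbb R$. Then*

$$
\mathcal K(\lambda)=\mathcal K_+(\lambda)+\ln\big[C_\alpha(\lambda)T_\alpha(\xi)\big]+o(1),
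$$

*where*

$$
C_\alpha(\lambda)=e^{-\zeta'(-1)}\Big(\frac{N\lambda}{N+\lambda}\Big)^{1/12}\Big(\frac{y^3(1+y)}{N^4}\Big)^{\alpha^2/12}. \tag{28}
$$

*Proof.* Hold $N$ and $\lambda$ fixed and let $t$ vary. Define $t_*$ by $\lambda=t_*+2\sqrt{Nt_*}$. In this proof, $\epsilon$ and $y$ denote their values at $t_*$, and $x=\epsilon^{-1}\ln(t_*/t)$. Since $d\lambda_c/ds=t+\sqrt{Nt}$, the given SNR corresponds to $x=\xi+o(1)$. For bounded $x$ we have $t/t_*\to1$, so (13) still holds, and (28) changes only by a factor $1+o(1)$.

For $N'\in[N,N+\frac12]$ and small $w$, (8) gives

$$
4U_{N'}'(w)=(1-t/t_*)(\lambda^2-tt_*)-4(N'-N)t+2(\lambda^2-t^2)w+O(\lambda^2w^2).
$$

Now $\lambda^2-t_*^2=4\epsilon^{-3}$ and $t\epsilon^2\to0$. Uniformly for bounded $x$ and bounded $v\ge0$, it follows that

$$
U_{N'}'(\epsilon v)=\epsilon^{-2}\big(x+2v+o(1)\big). \tag{29}
$$

Also, eventually $U_{N'}''\ge\frac12(\lambda^2-t^2)\ge\epsilon^{-3}$ on $(0,1)$, and all of $(0,1)$ is admissible.

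Apply Lemma 1 with $w=\epsilon Q_\alpha(x)$ and $\kappa=\epsilon^{-3}$. By (26) and (29), $\varrho=o(\epsilon^{-2})$ on bounded $x$-intervals. Hence (14) gives

$$
\int_{|x|\le L}\mathcal E\,ds\le CL^{-3}+o(1).
$$

Since $L$ is arbitrary and $\mathcal E\ge0$, the integral of $\mathcal E$ over every bounded $x$-interval tends to zero. On such an interval $\Lambda=O(\epsilon^{-1/2})$, so $\int\Lambda^2ds=O(1)$. By (15), $\int|\mathcal G[u]-\mathcal G[w]|\,ds\to0$ there.

Integrating (29) in $v$ and using (26), we find

$$
\mathcal G[w]-\dot{\mathcal K}_+=-\epsilon^{-1}\big((\ln T_\alpha)'(x)+o(1)\big).
$$

Since $ds=-\epsilon\,dx$, there are constants $c_n$ such that, locally uniformly in $x$,

$$
\mathcal K-\mathcal K_+=c_n+\ln T_\alpha(x)+o(1). \tag{30}
$$

We determine $c_n$ by comparing (30) with (23) at $x=-L$, for large fixed $L$. By (29), for $-L\le x\le0$ the quantity $w$ of (17) is $\epsilon(|x|/2+o(1))$ at every size $N'$. Likewise,

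$$
Y-U_N(0)=-\epsilon^{-1}\big(x^2/4+o(1)\big).
$$

At $x=-L$ this gives $\mathcal K_--\mathcal K_+\to-L^3/12$. Because $z=(1+2y)(1+O(\epsilon))$ and $\epsilon/y\to0$, we also have $D\sim4y(1+y)$ and $B\sim(1+y)/y$. Therefore

$$
\frac{z^2}{\epsilon^3B^4D}\sim\frac14\Big(\frac{N\lambda}{N+\lambda}\Big)^2,\qquad(\epsilon^2B)^3\sim\frac{y^3(1+y)}{N^4}.
$$

Substitution in (17) and (23) yields

$$
c_n+\ln T_\alpha(-L)=\ln\Big[C_\alpha(\lambda)\,2^{1/24}e^{\zeta'(-1)}L^{-1/8}(L/2)^{\alpha^2/2}e^{-L^3/12}\Big]+O(L^{-3/2})+o(1).
$$

Let $n\to\infty$ and then $L\to\infty$. By (27), $c_n=\ln C_\alpha(\lambda)+o(1)$. ∎

## V. The Tail Distribution via the Saddle Point Method

### A. Inversion on the Real Axis

Log-concavity lets us justify the saddle point formula without estimates for complex $\lambda$. Let $\phi$ be the standard normal density and $\mathrm Q$ its tail function.

**Lemma 2.** *Consider a sequence of log-concave densities $f$ whose CGFs $K$ are finite on $[0,\infty)$, together with numbers $\lambda\ge0$, $\sigma>0$ and $R$. Suppose that for every $h>0$,*

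$$
K(\lambda+h/\sigma)-K(\lambda)-hR/\sigma\to h^2/2. \tag{31}
$$

*Then*

$$
f(R)\sim\frac{e^{K(\lambda)-\lambda R}}{\sqrt{2\pi\sigma^2}},\qquad \int_R^\infty f\sim e^{K(\lambda)-\lambda R+\lambda^2\sigma^2/2}\,\mathrm Q(\lambda\sigma).
$$

*Proof.* The density $g(x)=\sigma e^{\lambda(R+\sigma x)-K(\lambda)}f(R+\sigma x)$ is log-concave, and the left side of (31) is its CGF. Convergence of moment generating functions on an open interval, to that of a probability law, implies weak convergence even if the interval excludes zero [16]. Log-concave densities that converge weakly to a continuous density converge to it uniformly and in $L^1$ [17, Prop. 2]. Hence $g\to\phi$ in both senses. Evaluating at zero gives the first claim.

For the second, the tail equals $e^{K(\lambda)-\lambda R}\int_0^\infty e^{-\lambda\sigma x}g(x)\,dx$. Replacing $g$ by $\phi$ changes the integral by at most

$$
\min\Big(\|g-\phi\|_1,\ \frac{\|g-\phi\|_\infty}{\lambda\sigma}\Big).
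$$

The resulting integral is $e^{\lambda^2\sigma^2/2}\mathrm Q(\lambda\sigma)\ge c/(1+\lambda\sigma)$, so the relative error tends to zero. ∎

### B. The Right Tail for Equal and Nearly Equal Arrays

**Theorem 2.** *Assume (A). Let $R=R_n\ge\mu_0$ and $\xi=(R-R_c)/\gamma$.*

1. *If $\xi\to-\infty$, put $\Psi=\mathcal K_-$ and $\mathcal A=A(\lambda)$.*
2. *If $\xi$ is bounded, or if $\alpha=0$ and $\xi$ is bounded below, put $\Psi=\mathcal K_+$ and $\mathcal A=C_\alpha(\lambda)T_\alpha(\xi)$.*

*In either case, let $\lambda$ solve $\Psi'(\lambda)=R$, and let $\sigma^2=\Psi''(\lambda)$. Then*

$$
p(R)\sim\frac{\mathcal A\,e^{\Psi(\lambda)-\lambda R}}{\sqrt{2\pi\sigma^2}},\qquad
\Pr(\mathcal I>R)\sim\mathcal A\,e^{\Psi(\lambda)-\lambda R+\lambda^2\sigma^2/2}\,\mathrm Q(\lambda\sigma). \tag{32}
$$

*Proof.* By passing to subsequences, we may assume that $\xi$ has a limit in $[-\infty,\infty]$. In each case we show that $\mathcal K(\lambda)=\Psi(\lambda)+\ln\mathcal A+o(1)$ and verify (31). Lemma 2 then gives (32).

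*The limit is $-\infty$.* Then $0\le\lambda<\lambda_c$. Since $\mathcal K_-''\le\sigma_c^2$, we have $(\lambda_c-\lambda)/\omega\ge|\xi|\to\infty$. Proposition 2 and Taylor's theorem give both requirements.

*The limit is finite.* Since $\omega/\lambda_c\to0$, we have $\mathcal K_+''\sim\sigma_c^2$ within $O(\omega)$ of $\lambda_c$. Thus $\lambda=\lambda_c+\omega(\xi+o(1))$. By (13), $h/\sigma=o(\omega)$. Proposition 3 therefore applies at $\lambda$ and at $\lambda+h/\sigma$, with asymptotically equal amplitudes.

*The limit is $+\infty$ and $\alpha=0$.* The Barnes function satisfies

$$
\ln\mathsf G(1+x)=\frac{x^2}2\ln x-\frac{3x^2}4+\frac x2\ln2\pi-\frac{\ln x}{12}+\zeta'(-1)+o(1).
$$

The sum in (6) is $\ln\big[\mathsf G(1+n+\lambda)/(\mathsf G(1+n)\mathsf G(1+\lambda))\big]$. Hence, whenever $n,\lambda\to\infty$,

$$
nt+\mathcal K_\infty(\lambda)=\mathcal K_+(\lambda)+\ln C_0(\lambda)+o(1). \tag{33}
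$$

By (11), (33) and Proposition 3, $E_\lambda\Theta(\mathcal I_\infty)\to F_2(L)$ at $\lambda=\lambda_c+L\omega$. By Theorem 1, this expectation is at most one and is nondecreasing in $\lambda$. It therefore tends to one whenever $(\lambda-\lambda_c)/\omega\to\infty$. Our saddle point has this property, because $\mathcal K_+''\le\sigma_c^2$ beyond $\lambda_c$.

Thus $\mathcal K=\mathcal K_++\ln C_0+o(1)$ at both $\lambda$ and $\lambda+h/\sigma$. Finally, $\lambda^2\sigma^2\ge\lambda^2n/(n+\lambda)\to\infty$. So $C_0$ and $\mathcal K_+''$ change by factors $1+o(1)$ between these two points, and (31) follows. ∎

*Remark 3.* For equal arrays, every sequence of rates $R\ge\mu_0$ has a subsequence in case 1 or case 2, so the theorem covers the whole right tail. At fixed $P$ and fixed $R/n>R_c/n$, the terminating formula (1) gives the correct exponent. Its saddle point approximation is nevertheless too small by the factor $C_0$, which is of order $n^{1/12}$.

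*Remark 4.* The transition distinguishes individual antennas. For $m-n=0,1,2$, its profile is respectively

$$
F_2(\xi),\qquad q(\xi)F_2(\xi),\qquad F_2'(\xi).
$$

### C. The Missing Factor for Equal Arrays

We can now answer the question of the Introduction. Let $\mathcal B_a(x)$ be the Fredholm determinant of the Bessel kernel of order $a>-1$ on $(0,x)$. It is the limiting probability that the Laguerre ensemble with parameter $a$ has no eigenvalue in $(0,x/(4n))$ [18].

**Theorem 3.** *Let $m=n\to\infty$.*

1. *If $P=o(n^2)$, then (3) holds.*
2. *If $n^2/P\to\tau\in[0,\infty)$, then*
$$
\sup_{a\ge0}\big|\Theta(E\mathcal I_\infty+a\ln n)-\mathcal B_a(4\tau)\big|\to0 .
$$

*Proof.* For part 1, fix $\xi$ and let $R=R_c+\gamma\xi$. By (33), Lemma 2 applies to $p_\infty$ with the same $\lambda$ and $\sigma$ as in case 2 of Theorem 2. It gives

$$
e^{nt}p_\infty(R)\sim\frac{C_0(\lambda)\,e^{\mathcal K_+(\lambda)-\lambda R}}{\sqrt{2\pi\sigma^2}}.
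$$

Dividing (32) by this shows that $\Theta(R)\to F_2(\xi)$. By Theorem 1 and the continuity of $F_2$, the convergence is uniform.

For part 2, fix $a>-1$. By (6), under $E_a$ the variable $\mathcal I_\infty$ has mean $E\mathcal I_\infty+a\ln n+O(1)$ and variance $\ln n+O(1)$. By (11), $E_a\Theta(\mathcal I_\infty)$ is the probability that $\min x_i>t$, which tends to $\mathcal B_a(4\tau)$.

Now let $a\ge0$ and $0<d<1$. Chebyshev's inequality and the monotonicity of $\Theta$ place every limit point of $\Theta(E\mathcal I_\infty+a\ln n)$ between $\mathcal B_{a-d}(4\tau)$ and $\mathcal B_{a+d}(4\tau)$. The determinant is continuous in $a$, so we obtain pointwise convergence. It tends to one as $a\to\infty$, because the trace of the kernel on $(0,4\tau)$ tends to zero. Monotonicity then gives uniform convergence. ∎

## VI. Conclusion

The terminating high-SNR expansion of [4] omits a single monotone factor from the density of the mutual information. For large equal arrays, this factor is the Tracy–Widom distribution function when $P=o(n^2)$. When $P$ is of order $n^2$, it is a Bessel determinant whose order is set by the rate. For $P=o(n^2)$, a convexity estimate for the Painlevé V equation gave the whole right tail of equal arrays with vanishing relative error, and the transition profile for every fixed $m-n$. We have not treated rates beyond the critical window when $m>n$, or differences $m-n$ that grow with $n$.

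## Appendix: The Functions $T_\alpha$

The functions (25) form a Toda sequence of Painlevé II tau functions, of the kind studied by Forrester and Witte [19]. We verify the properties used above with the classical Bäcklund transformation.

For $\alpha=0$, (26) is the Tracy–Widom formula [6]. Suppose that $Q>0$ is smooth on $\mathbb R$ and that $\sqrt Q$ solves the first equation of (26) with parameter $\alpha$. Put $\varphi=(Q'-\alpha)/(2Q)$. That equation is equivalent to

$$
Q'=2\varphi Q+\alpha,\qquad \varphi'=x+2Q-\varphi^2. \tag{34}
$$

Let $\tilde Q=\varphi^2-x-Q$. Differentiation shows that $(\tilde Q,-\varphi)$ solves (34) with $\alpha$ replaced by $-(\alpha+1)$.

We claim that $\tilde Q>0$. At any zero, $\tilde Q'=-(\alpha+1)<0$. So if the claim fails, then $\tilde Q<0$ for all large $x$, and there $\varphi'=Q-\tilde Q>0$. If $\varphi$ stayed nonpositive it would be bounded, contradicting $\varphi'\ge x-\varphi^2$. Thus $\varphi$ is eventually bounded below by a positive constant, and $Q$ increases to infinity. Then $(\sqrt Q)''\ge(\sqrt Q)^3$ for large $x$. This forces blow-up at a finite point, a contradiction.

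Starting from $Q_0=q^2$, we thus obtain positive smooth solutions $Q_{\alpha+1}=\tilde Q_\alpha$. Let $h_\alpha$ be the right side of the second equation of (26). Then

$$
h_\alpha'=-Q_\alpha,\qquad h_\alpha=Q\tilde Q+\alpha\varphi,\qquad h_{\alpha+1}=Q\tilde Q+(\alpha+1)\varphi .
$$

Consequently,

$$
h_{\alpha+1}-h_\alpha=\frac{Q_\alpha'-\alpha}{2Q_\alpha}=-\frac{Q_{\alpha+1}'+\alpha+1}{2Q_{\alpha+1}}.
$$

It follows that $h_1-h_0=q'/q$ and $h_{\alpha+1}-2h_\alpha+h_{\alpha-1}=Q_\alpha'/Q_\alpha$. By induction, $h_\alpha=(\ln T_\alpha)'$, and these $Q_\alpha$ coincide with those in (25). Moreover, $T_2=Q_0Q_1F_2=h_0F_2=F_2'$.

For $\alpha=0$, (27) is proved in [20]. As $x\to-\infty$, the ratio $q^2/(|x|/2)$ has an asymptotic series in $x^{-3}$ with leading term one [21]. By the differential equation, this series may be differentiated termwise. The relations

$$
Q_1=Q_0-(\ln q)'',\qquad Q_{\alpha+1}=2Q_\alpha-Q_{\alpha-1}-(\ln Q_\alpha)''
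$$

give the same property for every $Q_\alpha$. Hence (25) yields $T_\alpha/F_2\sim(|x|/2)^{\alpha^2/2}$, which proves (27).
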